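# Sharp Rates and Full Adaptivity in Combining a Series of Experimental and Observational Studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a single treatment effect, an observational study of unknown validity can shorten a valid confidence interval by at most a constant factor (Chen, Zhang and Ye, 2021). We show that this obstruction disappears along a series of questions, with no assumption linking their confounding biases. Consider $K$ questions, each with an observational estimate and a randomized trial that may stop early. We require intervals of prescribed length whose average non-coverage is at most $\alpha$ for all biases. Taking $\alpha=0.05/K$ gives simultaneous 95% coverage. For every $K$ and essentially every distribution of the observational errors, we determine the smallest number of randomized patients. The leading constant as $\alpha\to0$ is exact, up to an arbitrarily small relative change in length. One procedure attains it without knowing the distribution, and has finite-sample coverage even against adversarially chosen biases. Once $K\ge1/\alpha$, it matches to first order an oracle that knows the distribution and need only be valid under it. If the studies happen to be unconfounded, observational information replaces randomized information one for one, up to a fraction $\log K/\log(1/\alpha)$ of each trial. No valid method replaces more.

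*Keywords:* adaptive confidence intervals; causal inference; compound decision theory; observational studies; randomized controlled trials; sequential analysis.

## 1 Introduction

Randomized controlled trials (RCTs) are trusted but expensive. Observational studies are large but may be confounded. The hope in combining them is that a good observational study will permit a smaller trial, while a bad one will leave validity intact. Chen, Zhang and Ye (2021) proved that point estimators can adapt to the unknown bias and that confidence intervals cannot. An interval valid for all biases is at least of the same order of length as the RCT-only interval, even when the bias is zero. Kopp-Schneider et al. (2020) reach a similar conclusion for tests. Later work has accordingly refined estimation (Armstrong et al., 2025) or indexed intervals by an assumed bias bound (Lin et al., 2026).

Questions seldom come alone, however. The data example of Chen et al., from the RCT DUPLICATE initiative (Franklin et al., 2021), consists of ten pairs of studies. The premise of such initiatives is that a good track record should count for something. Ling et al. (2026) and Wu et al. (2026) formalize this by drawing the biases from a common distribution, which is a substantive assumption about confounding. The robust empirical Bayes intervals of Armstrong et al. (2022) have asymptotic average coverage without it. They use only a few moments and are in general longer than an oracle's.

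Sequential analysis offers other precedents. With two known distributions, $s$ anomalous coordinates can be recovered at a cost of order $\log s$ per coordinate (Malloy and Nowak, 2014). Median elimination (Even-Dar et al., 2006) implies that interleaved trials can certify the largest error of a given estimator at a cost per trial that is free of $K$. Tian and Ramdas (2021) spend a familywise error budget only on hypotheses that look null. These ideas inform our construction, but they do not identify the optimal trial size for a general bias distribution.

We ask exactly how many randomized patients a track record can save when nothing is assumed about the biases. There are two main contributions.

1. We characterize the optimal trial size through an explicit functional of the distribution $\mu$ of observational errors. Validity against all biases has the same cost as adding a flat component of weight $1/K$ to $\mu$. A single procedure attains the bound for every $\mu$, running the trials one after another.

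2. We determine when adaptation is free. Suppose an RCT alone needs $n_{\rm RCT}$ patients, and each observational study has $n_o$ patients with the same variance and happens to be unconfounded. As $\alpha\to0$, the least average trial size among procedures valid for all biases is
$$
\max\Big\{n_{\rm RCT}-n_o,\ \ n_{\rm RCT}\Big(1-\frac{\log K}{\log(1/\alpha)}\Big),\ \ 0\Big\}+o(n_{\rm RCT}).
$$
The first term is what naive pooling would need. The second is the obstruction of Chen et al. It is total at $K=1$ and vanishes at $K=1/\alpha$.

**Notations.** We write $a\wedge b=\min(a,b)$, $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. Lebesgue measure is $\mathrm{Leb}$, and $\phi$ is the standard normal density. Throughout, $\eta\in(0,1/10]$ is a tolerance. The letter $C$ denotes constants that depend only on $\eta$.

## 2 Set-up

### 2.1 Estimands and Data

For $k=1,\dots,K$, let $\beta_k^\star$ be the average treatment effect in question $k$. An observational estimate $\hat\beta_{o,k}$ is available before trial $k$ starts. Patient $i$ of that trial contributes an unbiased estimate $Z_{k,i}$ of $\beta_k^\star$, such as an inverse probability weighted outcome.

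**Assumption 1 (Valid Trials).** Let $\mathcal F_k$ contain everything determined before trial $k$ starts, including $\beta_k^\star$ and $\hat\beta_{o,k}$. Given $\mathcal F_k$, the variables $Z_{k,1},Z_{k,2},\dots$ are independent, and for a known $\sigma_c$,
$$
\mathbb E\big[e^{\lambda(Z_{k,i}-\beta_k^\star)}\mid\mathcal F_k\big]\le e^{\lambda^2\sigma_c^2/2}\qquad\text{for all }\lambda\in\mathbb R .
$$

The observational estimates are unrestricted. Each question and its estimate may even be chosen after seeing all earlier trials. Lower bounds are proved in the following special case.

**Model 1.** Given all effects and observational estimates, the $Z_{k,i}$ are independent $N(\beta_k^\star,\sigma_c^2)$ variables.

We want intervals of length at most $2\epsilon$, where $\epsilon\le\sigma_c$ is given. The *discrepancy* of study $k$ is
$$
v_k=(\beta_k^\star-\hat\beta_{o,k})/\epsilon .
$$
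It includes both confounding bias and sampling error. We say that $n$ patients carry *information* $t=n\epsilon^2/\sigma_c^2$, and write $D_k(t)$ for the mean of $(Z_{k,i}-\hat\beta_{o,k})/\epsilon$ over $i\le n$. Intervals for $\beta_k^\star$ of length $2\epsilon$ correspond to intervals $J_k$ for $v_k$ of length $2$. We work on this scale from now on.

### 2.2 Coverage and Trial Size

A *procedure* enrolls patients sequentially, stops almost surely, and reports closed intervals $J_1,\dots,J_K$. It may randomize. In lower bounds it may also see all observational estimates at the outset and interleave the trials. The coverage requirement is
$$
\frac1K\sum_{k=1}^K\mathbb P(v_k\notin J_k)\le\alpha. \tag{1}
$$
For $K=1$ this is ordinary coverage. For $\alpha=\alpha_0/K$ it implies simultaneous coverage at level $1-\alpha_0$.

A procedure is *honest* if (1) holds for all fixed values of the effects and observational estimates. It is *$\mu$-valid* if (1) holds when the $v_k$ are i.i.d. from $\mu$, independently of the observational estimates. The second requirement is much weaker. It describes an oracle that knows the error distribution and trusts it.

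If trial $k$ ends with information $t_k$, the cost of the procedure is
$$
\mathsf{Size}=\frac1K\sum_{k=1}^K\mathbb E\,t_k .
$$
The RCT-only interval has $\mathsf{Size}\sim2\log(1/\alpha)$ as $\alpha\to0$.

## 3 Optimal Trial Size

### 3.1 An Oracle Benchmark and Lower Bounds

For a measure $\nu$ on $\mathbb R$, let $T(u;\nu,r)$ be the least $t\ge0$ for which some closed interval $I\ni u$ of length $2r$ satisfies
$$
\int_{I^c}e^{-t(x-u)^2/2}\,\nu(dx)\le\alpha. \tag{2}
$$
For the measures used below, Fatou's lemma and compactness show that the minimum exists and is lower semicontinuous in $u$.

To interpret (2), note that a trial with discrepancy $x$ imitates one with discrepancy $u$ with probability roughly $e^{-t(x-u)^2/2}$. A trial that looks like $u$ may report $I$ once imitation from outside $I$ has become unlikely. For a probability measure $\mu$, define
$$
\mu_K=\mu+\frac{\mathrm{Leb}}K,\qquad \mathsf T_K(\mu,r)=\int T(u;\mu_K,r)\,\mu(du),
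$$
with $\mu_\infty=\mu$.

**Theorem 1 (Lower Bounds).** *Under Model 1, let the $v_k$ be i.i.d. from $\mu$, independently of the observational estimates. Consider any procedure whose intervals have length at most $2r$, where $r\in[1/2,1]$.*

*(a) If it is $\mu$-valid, then $(1+2\eta)\,\mathsf{Size}\ge\mathsf T_\infty(\mu,r+\eta)-C$.*

*(b) If it is honest, then $(1+2\eta)\,\mathsf{Size}\ge\mathsf T_K(\mu,r+\eta)-C$.*

*Proof.* See Appendix A.2.

The measure $\mu_K$ resembles the robust mixture priors used to borrow historical controls (Schmidli et al., 2014). Here the weight of the vague component is dictated by frequentist validity.

### 3.2 Adaptation via a Ledger of Discrepancies

To attain Theorem 1(b), we need to know how often each value of the discrepancy occurs. A constant-factor bound suffices, but it must also be accurate for very rare values. A histogram of noisy estimates would swamp these with spillover from common values. We therefore record a discrepancy only after it survives a follow-up, whose length is governed by a recursion like that of Page (1954).

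Put $\delta=\eta^2/5$, and let $b(x)=\lfloor x/\delta\rfloor$ be the *bin* of $x$. A *batch* consists of $\lceil6\sigma_c^2/(\delta\epsilon)^2\rceil$ patients. Each bin $b$ has a count $N(b)$ and a credit $A(b)$, both initially zero. A subscript $k$ denotes the value when trial $k$ starts. With $M_k(b)=N_k(b-1)+N_k(b)+N_k(b+1)$, define
$$
L_k(x)=\log\frac{5(1+|b(x)|)^2}{\eta}+(1+\eta)\log\Big(1+\frac{1+M_k(b(x))}{K\alpha}\Big).
$$
The *ledger procedure* runs trial $k$ in two steps.

1. **Screen.** Enroll one batch. Let $X$ be its mean and put $b=b(X)$. Enroll up to $A_k(b)+2$ further batches, halting as soon as the running mean of these further batches differs from $X$ by more than $2\delta$. If this never happens, add one to $N(b)$. In either case, if $j$ further batches were used, set
$$
A(b)=\{A_k(b)+2-j\}\wedge\lceil2\log_2(k+1)\rceil .
$$

2. **Stop.** Keeping the screening data, enroll patients until the set
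$$
\mathcal C_k(t)=\Big\{x:\ \frac{t^2\{D_k(t)-x\}^2}{2(1+t)}-\frac12\log(1+t)<L_k(x)\Big\} \tag{3}
$$
has diameter at most $2$. Report its closed convex hull.

Thus a discrepancy that has seldom been recorded can be ruled out on little evidence. An adversary who tries to exploit this is recorded with high probability, which raises the evidence required next time.

**Theorem 2 (Performance of the Ledger Procedure).** *Under Assumption 1, the ledger procedure satisfies (1). Let $\mu=K^{-1}\sum_k\mathrm{Law}(v_k)$ and $H(\mu)=\int\log(1+|u|)\,\mu(du)$. Then*
$$
\mathsf{Size}\le(1+7\eta)\,\mathsf T_K(\mu,1-\eta)+C\{1+H(\mu)\}.
$$

*Proof.* See Appendix A.3.

Theorems 1 and 2 match up to the tolerance $\eta$ and a remainder that does not depend on $K$ or $\alpha$. The upper bound requires neither independence nor identical distribution. For a fixed sequence of discrepancies, $\mu$ is its empirical distribution, as in the compound decision theory of Robbins (1951).

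**Remark 1.** The procedure depends on $K$ and $\alpha$ only through $K\alpha$. With $K\alpha=0.05$ it can run indefinitely, and with probability at least 95% every interval it ever reports is correct.

## 4 The Price of Unknown Confounding

### 4.1 When Is Adaptation Free?

**Corollary 3 (Oracle Inequality).** *Let $S$ be the size of any $\mu$-valid procedure under Model 1 with intervals of length at most $2(1-3\eta)$. Under Assumption 1, whenever the discrepancies have average law $\mu$, the ledger procedure satisfies*
$$
\mathsf{Size}\le(1+11\eta)\,S+C\Big\{1+H(\mu)+\log\Big(1+\frac1{K\alpha}\Big)\Big\}.
$$

*Proof.* See Appendix A.4.

For $K=1$, the last term has the order of an entire RCT. Theorem 1(b) and Lemma 1(c) below show that its order cannot be improved as $K\alpha\to0$. When $K\alpha$ is bounded away from zero, the term is bounded. This includes simultaneous inference at any fixed level.

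### 4.2 Minimax Size under Bounded Bias

We now return to the parameter spaces of Chen et al. (2021). In addition to Model 1, let the estimates $\hat\beta_{o,k}\sim N(\beta_k^\star-\Delta_k,\sigma_o^2/n_o)$ be independent. Let $\mathcal P_\Delta$ consist of all parameters with $\max_k|\Delta_k|\le\Delta$. Following Cai and Low (2004), for $\underline\Delta\le\overline\Delta\le\infty$ define
$$
\mathsf{Size}^\star(\underline\Delta,\overline\Delta)=\inf\ \sup_{\mathcal P_{\underline\Delta}}\ \mathsf{Size},
$$
where the infimum is over procedures satisfying (1) throughout $\mathcal P_{\overline\Delta}$.

**Theorem 4 (Sharp Minimax Size).** *Fix $a\in[0,1)$ and put $\underline\Delta=a\epsilon$. Let $\ell=\log(1/\alpha)\to\infty$, with*
$$
\frac{\log K}{\ell}\to\theta\in[0,\infty],\qquad\frac{n_o\epsilon^2}{2\sigma_o^2\ell}\to\gamma\in(0,\infty].
$$

*(a) $\mathsf{Size}^\star(\underline\Delta,\underline\Delta)/(2\ell)\to\{1-\gamma(1-a)^2\}_+$.*

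*(b) If $\theta\ge1$, then $\mathsf{Size}^\star(\underline\Delta,\overline\Delta)/(2\ell)$ has the same limit, uniformly over $\overline\Delta\in[\underline\Delta,\infty]$.*

*(c) For every $\theta$, $\mathsf{Size}^\star(0,\infty)/(2\ell)\to\{1-(\gamma\wedge\theta)\}_+$.*

*The ledger procedure approaches the limits in (b) and (c) as $\eta\to0$.*

*Proof.* See Appendix A.5.

For one question, the minimax rate of Chen et al. is governed by the largest bias allowed, $\overline\Delta$, and the actual bound $\underline\Delta$ is irrelevant. Part (b) reverses these roles. Part (c) is the formula in the introduction.

### 4.3 Fixed Levels and Fixed Sample Sizes

At a fixed $\alpha$, the remainder in Theorem 2 is not negligible. A simpler argument removes it as $K\to\infty$, if the questions may be taken in any order.

**Proposition 5 (Fixed Level).** *Under Model 1, fix $\alpha$ and $\epsilon/\sigma_c$. The infimum $S(\mu)$ of $\mathsf{Size}$ over $\mu$-valid procedures does not depend on $K$. There is one sequence of honest procedures whose size tends to $S(\mu)$ as $K\to\infty$, whenever the $v_k$ are i.i.d. from a law $\mu$ with a density.*

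*Proof.* See Appendix A.6.

For simultaneous inference, early stopping is essential.

**Proposition 6 (Fixed Sample Sizes).** *Under Model 1, suppose an honest procedure runs the trials in order and chooses each sample size before that trial starts. At all fixed values of the effects and estimates,*
$$
\mathsf{Size}\ge(1-2K\alpha-K^{-1/4})\,\frac{\log K}{18}.
$$

*Proof.* See Appendix A.7.

For example, let $K\alpha=0.05$ and suppose that all $|v_k|\le1/2$. Fixed sample sizes cost order $\log K$ per trial. The ledger procedure costs $O(1)$, by Corollary 3 with $S=0$.

## 5 Discussion

A track record of agreement between trials and observational studies can be converted into smaller trials without assuming that the next study resembles earlier ones. After about $1/\alpha$ questions, the record is worth as much, to first order, as knowing the error distribution. This is consistent with Chen et al. (2021). Criterion (1) allows any one interval to miss with probability up to $K\alpha$, and their obstruction persists at exactly that level.

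The results describe what is possible in principle. The constants are large and untuned, so the procedure is not intended for a series of ten trials. It also requires a known variance bound and outcomes that arrive soon enough for early stopping. We have not determined the best remainder in Theorem 2 or the rate of convergence in Proposition 5.

## Appendix A Technical Proofs

### A.1 Preliminaries

Information takes values in a grid of spacing $\epsilon^2/\sigma_c^2\le1$. On this grid put $B_k(t)=t\{D_k(t)-v_k\}$ and $B_k(0)=0$, using the whole potential sequence of patients. Define
$$
\Xi_k=\sup_t\Big\{\frac{B_k(t)^2}{2(1+t)}-\frac12\log(1+t)\Big\}\ge0 .
$$
For each $\lambda$, the process $\exp\{\lambda B_k(t)-\lambda^2t/2\}$ is a supermartingale. Mixing over $\lambda\sim N(0,1)$ and applying Ville's maximal inequality gives the bound of Robbins (1970):
$$
\mathbb P(\Xi_k\ge y\mid\mathcal F_k)\le e^{-y}\quad(y>0),\qquad\text{so}\quad\mathbb E\,\Xi_k\le1. \tag{4}
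$$

**Lemma 1.**

*(a) For $K\le\infty$,*
$$
T(u;\mu_K,r)\le1+\frac2{r^2}\log_+\frac{\mu\{x:|x-u|>r\}+3/K}{\alpha}\le1+\frac2{r^2}\log\frac4\alpha .
$$

*(b) Suppose a closed interval $I\ni u$ of length at most $2r$ satisfies $\int_{I^c}e^{-t(x-u)^2/2}\nu(dx)\le\alpha e^y$, with $y\ge0$. Then $T(u;\nu,r+\eta)\le t+2y/\eta^2$.*

*(c) For $K<\infty$, $T(u;\mu_K,r)\ge2(r+\eta)^{-2}\log\{\eta/(K\alpha)\}$.*

*Proof.* For (a), take $I=[u-r,u+r]$ and $t\ge1$. The integrand in (2) is at most $e^{-(t-1)r^2/2}e^{-(x-u)^2/2}$, and $\sqrt{2\pi}<3$.

For (b), extend $I$ by $\eta$ at both ends. Outside the new interval $|x-u|>\eta$, so adding $2y/\eta^2$ to $t$ multiplies the integrand by at most $e^{-y}$.

For (c), an interval of length $2r$ avoids one of $[u-r-\eta,u-r)$ and $(u+r,u+r+\eta]$. Each has $\mu_K$-measure at least $\eta/K$. ∎

### A.2 Proof of Theorem 1

We use a change of measure in the manner of Chernoff (1959), integrated over alternatives. The likelihood ratio of all data observed by the procedure, when $v_k$ alone is replaced by $x$, is
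$$
\Lambda_k(x)=\exp\{(x-v_k)B_k(t_k)-t_k(x-v_k)^2/2\}.
$$
Since $v_k$ is independent of the other discrepancies and of the observational estimates,
$$
\mathbb E\int_{J_k^c}\Lambda_k(x)\,\mu(dx)\le\mathbb P(v_k\notin J_k).
$$
Under an honest procedure, no single interval misses with probability above $K\alpha$. Hence in case (b), for every $d\in\mathbb R$,
$$
\mathbb E\big[\Lambda_k(v_k+d)\,\mathbf 1\{v_k+d\notin J_k\}\big]\le K\alpha. \tag{5}
$$
Set $(\kappa,\nu)=(0,\mu)$ in case (a) and $(\kappa,\nu)=(1,\mu_K)$ in case (b). Define
$$
W_k=\int_{J_k^c}\Lambda_k(x)\Big\{\mu(dx)+\frac\kappa K\phi(x-v_k)\,dx\Big\}.
$$
Honest procedures are $\mu$-valid, so in both cases $K^{-1}\sum_k\mathbb EW_k\le2\alpha$.

Write $d=x-v_k$ and $Y_k=\eta^{-1}\{\Xi_k+\frac12\log(1+t_k)\}$. Young's inequality and the definition of $\Xi_k$ give
$$
|d\,B_k(t_k)|\le\eta(1+t_k)d^2/2+Y_k .
$$
With $s_k=(1+\eta)(1+t_k)$, it follows that $e^{-s_kd^2/2}\le e^{Y_k}\Lambda_k(x)e^{-d^2/2}$. Therefore
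$$
\int_{J_k^c}e^{-s_k(x-v_k)^2/2}\,\nu(dx)\le3e^{Y_k}W_k\le\alpha\exp(Y_k+3W_k/\alpha).
$$
If $v_k\in J_k$, Lemma 1(b) yields
$$
T(v_k;\nu,r+\eta)\le s_k+\frac2{\eta^2}\Big(Y_k+\frac{3W_k}\alpha\Big)\le(1+2\eta)t_k+C\Big(1+\Xi_k+\frac{W_k}\alpha\Big),
$$
where we used $\eta^{-3}\log(1+t)\le\eta t+C$.

If $v_k\notin J_k$, the left side is at most $1+8\log(4/\alpha)$ by Lemma 1(a). These events have average probability at most $\alpha$, so they contribute at most a constant. Take expectations, average over $k$, and use (4). ∎

### A.3 Proof of Theorem 2

Given $\mathcal F_k$, the mean of $j$ specified batches differs from $v_k$ by more than $\delta$ with probability at most
$$
2e^{-3j}\le10^{-j}. \tag{6}
$$

**Step 1. Coverage.** Let $G_k$ be the event that the first batch mean, and every running mean of the potential further batches, lies within $\delta$ of $v_k$. By (6),
$$
\mathbb P(G_k\mid\mathcal F_k)\ge1-\tfrac1{10}-\tfrac19>\tfrac12 .
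$$
On $G_k$, trial $k$ is recorded in bin $b(v_k)$ or a neighbor, so $M(b(v_k))$ increases. Consequently, among trials for which $b(v_k)=b$ and $G_k$ holds, the values $M_k(b)$ are distinct.

Put $f(j)=\{1+(1+j)/(K\alpha)\}^{-1-\eta}$. Since $v_k$ and $M_k$ are $\mathcal F_k$-measurable,
$$
\mathbb E\sum_{k:\,b(v_k)=b}f(M_k(b))\le2\,\mathbb E\sum_{k:\,b(v_k)=b}\mathbf 1_{G_k}f(M_k(b))\le2\sum_{j\ge0}f(j)\le\frac{2K\alpha}\eta .
$$
A miss in trial $k$ implies $\Xi_k\ge L_k(v_k)$. By (4),
$$
\sum_k\mathbb P(v_k\notin J_k)\le\sum_k\mathbb Ee^{-L_k(v_k)}\le\frac{2K\alpha}5\sum_{b\in\mathbb Z}\frac1{(1+|b|)^2}<K\alpha .
$$

**Step 2. Accuracy and cost of the ledger.** Fix $b$ and consider $\Phi_k=N_k(b)+2^{-A_k(b)}$, so that $\Phi_1=1$. This quantity changes only when the first batch mean $X$ falls in bin $b$.

In that case, write $A=A_k(b)$. Let $Q\in\{1,2,\dots,\infty\}$ be the first $j$ at which the mean of $j$ further batches would differ from $X$ by more than $2\delta$. Before the credit is capped, the new value of $\Phi$ is
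$$
N_k(b)+\mathbf 1\{Q>A+2\}+2^{-(A+2-Q)_+}\le N_k(b)+\big(2\wedge2^{Q-A-2}\big).
$$
So $\Phi$ increases by at most $2$.

If $|b(v_k)-b|\ge4$, then $|v_k-X|>3\delta$. Conditionally on $\mathcal F_k$ and $X$, (6) then gives $\mathbb P(Q>j)\le10^{-j}$, and hence
$$
\mathbb E\,2^Q=2+\sum_{j\ge1}2^j\,\mathbb P(Q>j)<4 .
$$
For such trials the expected increase of $\Phi$ is nonpositive. Capping the credit adds at most $(k+1)^{-2}$, and these terms sum to less than one. Therefore
$$
\mathbb EN_K(b)\le2+2K\mu\{x:|b(x)-b|\le3\}.
$$
Let $U_b$ be the union of bins $b-4,\dots,b+4$. Then
$$
\mathbb E\{1+M_K(b)\}\le7+6K\mu(U_b)\le CK\mu_K(U_b).
$$
It follows that
$$
\Gamma=\sum_{b\in\mathbb Z}\frac{1+M_K(b)}{(1+|b|)^2K\mu_K(U_b)}\qquad\text{satisfies}\qquad\mathbb E\,\Gamma\le C. \tag{7}
$$
Each trial adds two credits and each further batch consumes one. Screening thus uses at most $3K$ batches, with total information at most $CK$.

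**Step 3. Stopping.** Fix $k$, and write $u=v_k$ and $T=T(u;\mu_K,1-\eta)$. Let $I$ be an interval attaining (2) at $t=T$. Extend it by $\eta$ at both ends to an interval $I^+$ of length $2$. We show that $\mathcal C_k(t)\subset I^+$ once $t$ is large enough.

Take $x\notin I^+$, and put $d=|x-u|>\eta$ and $b=b(x)$. Every point of $U_b$ lies within $5\delta=\eta^2$ of $x$. Hence $U_b$ is disjoint from $I$ and lies within $(1+\eta)d$ of $u$. By (2),
$$
\mu_K(U_b)\le\alpha\exp\{(1+\eta)^2Td^2/2\}.
$$
Since $M_k\le M_K$, the definition of $\Gamma$ gives
$$
\frac{1+M_k(b)}{K\alpha}\le\Gamma(1+|b|)^2\exp\{(1+\eta)^2Td^2/2\}.
$$
Also $1+|b|\le(2/\delta)(1+|u|)(1+d)$. Using $d>\eta$, we obtain
$$
L_k(x)\le\frac{d^2}2\Big[(1+\eta)^3T+C\{1+\Gamma+\log(1+|u|)\}\Big]. \tag{8}
$$

On the other hand,
$$
t^2\{D_k(t)-x\}^2\ge(1-\eta)t^2d^2-B_k(t)^2/\eta,\qquad\frac{t^2}{1+t}\ge t-1 .
$$
The statistic in (3) is therefore at least
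$$
\frac{(1-\eta)(t-1)d^2}2-\frac{\Xi_k+\log(1+t)}\eta\ge\frac{d^2}2\big[(1-2\eta)t-C(1+\Xi_k)\big]. \tag{9}
$$
For $\eta\le1/10$ we have $(1+\eta)^3/(1-2\eta)\le1+7\eta$. Comparing (8) with (9) shows that every $x\notin I^+$ is excluded whenever
$$
t\ge t_k^\circ:=(1+7\eta)T+C\{1+\Xi_k+\Gamma+\log(1+|v_k|)\}.
$$
Thus $t_k$ is at most $t_k^\circ+1$ plus the information used in screening trial $k$. Take expectations and average over $k$, using (4), (7) and the screening bound from Step 2. ∎

### A.4 Proof of Corollary 3

Take an interval attaining $t=T(u;\mu,1-2\eta)$. At information $t+1$, the integral in (2) with respect to $\mu_K$ is at most $\alpha+3/K$. Lemma 1(b) gives
$$
\mathsf T_K(\mu,1-\eta)\le\mathsf T_\infty(\mu,1-2\eta)+1+\frac2{\eta^2}\log\Big(1+\frac3{K\alpha}\Big).
$$
By Theorem 1(a), $\mathsf T_\infty(\mu,1-2\eta)\le(1+2\eta)S+C$. Now apply Theorem 2 and use $(1+7\eta)(1+2\eta)\le1+11\eta$. ∎

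### A.5 Proof of Theorem 4

Put $\tau^2=\sigma_o^2/(n_o\epsilon^2)$. Then $v_k\sim N(\Delta_k/\epsilon,\tau^2)$ and $\tau^{-2}/(2\ell)\to\gamma$. In particular, $\tau\to0$.

**Upper bounds in (a) and (b).** Let $q(x)=(|x|-a)_+^2/\tau^2$. Run a trial with fixed information $t>0$ and report
$$
\{x:\ t\{x-D_k(t)\}^2+q(x)\le2\ell\}.
$$
If $|\Delta_k|\le a\epsilon$, the left side at $x=v_k$ is at most a $\chi_2^2$ variable. The set therefore misses with probability at most $e^{-\ell}=\alpha$.

If $x_1$ and $x_2$ belong to the set, convexity and symmetry show that $y=(x_1-x_2)/2$ satisfies $ty^2+q(y)\le2\ell$. Length at most $2r$ is thus attained with size at most
$$
r^{-2}\{2\ell-q(r)\}_++1 .
$$
Taking $r=1$ gives the upper bound in (a).

For (b), take $r=1-3\eta$. The procedure just described is $\mu$-valid for every average law $\mu$ arising from $\mathcal P_{\underline\Delta}$. In Corollary 3, $H(\mu)\le a+\tau$, and $\log\{1+1/(K\alpha)\}=o(\ell)$ because $\theta\ge1$. Let $\ell\to\infty$ and then $\eta\to0$.

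**Lower bounds in (a) and (b).** Since $\mathsf{Size}^\star$ is nondecreasing in $\overline\Delta$, it suffices to treat (a). We may assume $\gamma<\infty$.

Draw the $\Delta_k/\epsilon$ independently from the law $G$ that puts mass $1-\eta$ at zero and mass $\eta/2$ at each of $\pm a$. Independently, draw $\beta_k^\star-\Delta_k$ from $N(0,V)$, where $V/(V+\sigma_o^2/n_o)=1-\eta$. Then the variables
$$
\{\beta_k^\star-(1-\eta)\hat\beta_{o,k}\}/\epsilon
$$
are i.i.d. from $\mu=G*N(0,(1-\eta)\tau^2)$ and independent of the observational estimates. Theorem 1(a) applies with $(1-\eta)\hat\beta_{o,k}$ in place of $\hat\beta_{o,k}$.

An interval of length $2(1+\eta)$ avoids one of the sets $\pm[1+2\eta,1+3\eta]$. For $\tau\le1$, each has $\mu$-measure at least
$$
C^{-1}\exp\Big\{-\frac{(1+3\eta-a)^2}{2(1-\eta)\tau^2}\Big\}.
$$
Hence, for $|u|\le\eta$,
$$
T(u;\mu,1+\eta)\ge\frac1{(1+4\eta)^2}\Big\{2\ell-\frac{(1+3\eta-a)^2}{(1-\eta)\tau^2}-C\Big\}_+ .
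$$
Finally, $\liminf\mu([-\eta,\eta])\ge1-\eta$. Divide by $2\ell$, let $\ell\to\infty$, and then let $\eta\to0$.

**Part (c).** For the upper bound, apply Theorem 2 with $\mu=N(0,\tau^2)$. For $|u|\le\eta$, Lemma 1(a) gives
$$
T(u;\mu_K,1-\eta)\le1+\frac2{(1-\eta)^2}\log_+\frac{e^{-(1-2\eta)^2/(2\tau^2)}+3/K}{\alpha}.
$$
The remaining $u$ have probability $o(1)$ and satisfy $T=O(\ell)$. Taking limits as before proves the upper bound.

The lower bound $(1-\gamma)_+$ follows from (a). For the lower bound $(1-\theta)_+$, use the preceding prior with $a=0$. Beyond $\mu$-validity, the proof of Theorem 1(b) uses only (5). Validity over $\mathcal P_\infty$ implies (5), because adding $d\epsilon$ to both $\beta_k^\star$ and $\Delta_k$ leaves the law of the observational data unchanged. Theorem 1(b) and Lemma 1(c) complete the proof. ∎

### A.6 Proof of Proposition 5

Call a procedure for one question a *rule* if it uses only the centered data $(Z_{k,i}-\hat\beta_{o,k})/\epsilon$ and randomization. Let $e_\pi(x)$ and $c_\pi(x)$ be the miss probability and expected information of rule $\pi$ at discrepancy $x$.

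A $\mu$-valid procedure for $K$ questions yields a rule with the same averages: place the real question at a random position and simulate everything else. Conversely, a rule can be applied to each question. Hence
$$
S(\mu)=\inf\Big\{\int c_\pi\,d\mu:\ \int e_\pi\,d\mu\le\alpha\Big\}.
$$

The infimum is unchanged if we require bounded sample size and strict inequality. To see this, use the RCT-only rule of level $\alpha/2$ with a small probability, and then truncate. For bounded rules, both integrals are continuous in total variation. For each rational $q$, the set of densities with $S(\mu)<q$ is therefore covered by the open sets
$$
\Big\{\int e_\pi\,d\mu<\alpha,\ \int c_\pi\,d\mu<q\Big\}.
$$
By separability, countably many suffice. We obtain one sequence of bounded rules $\pi_1,\pi_2,\dots$ over which the infimum, with strict inequality, equals $S(\mu)$ for every density.

Draw $m=\lceil\sqrt K\rceil$ questions uniformly with replacement. For each draw, run a pilot trial with information $t\sim K^{1/4}$. This adds $o(1)$ to the size. Given the discrepancies, the pilot means $X_1,\dots,X_m$ are i.i.d. from
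$$
\tilde\mu=K^{-1}\sum_kN(v_k,1/t).
$$
Consider the rules with $j\le\log K$ and $\sup c_{\pi_j}\le\log K$. Among those satisfying $m^{-1}\sum_ie_{\pi_j}(X_i)\le\alpha-2m^{-1/4}$, select one minimizing $m^{-1}\sum_ic_{\pi_j}(X_i)$. If none qualifies, select the RCT-only rule of level $\alpha/2$.

Add independent $N(0,\epsilon^2/t)$ noise to each observational estimate, and apply the selected rule $\pi$ to every question with new patients. Its conditional average miss probability and size are exactly $\int e_\pi\,d\tilde\mu$ and $\int c_\pi\,d\tilde\mu$.

By Hoeffding's inequality, all empirical averages of $e_{\pi_j}$ and $c_{\pi_j}/\log K$ lie within $m^{-1/4}$ of their $\tilde\mu$-means, except with probability at most $4e^{-2\sqrt m}\log K=o(m^{-1/4})$. The procedure is therefore honest for all large $K$. For the remaining $K$, use the RCT-only rule.

Now let the $v_k$ be i.i.d. from a density, and fix $j$. The integrals of $e_{\pi_j}$ and $c_{\pi_j}$ under $\tilde\mu$ have variance $O(1/K)$. Their means converge to the integrals under $\mu$, because $\mu*N(0,1/t)\to\mu$ in total variation.

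Suppose $\int e_{\pi_j}d\mu<\alpha$ and $\int c_{\pi_j}d\mu<q$. With probability $1-O(1/K)$, rule $\pi_j$ qualifies and the selected rule costs at most $q+o(1)$. Otherwise the cost is $O(\log K)$. Letting $q\downarrow S(\mu)$ gives $\limsup\mathsf{Size}\le S(\mu)$. The reverse inequality holds because honest procedures are $\mu$-valid. ∎

### A.7 Proof of Proposition 6

Let $E$ be the event that all intervals cover, so that $\mathbb P(E^c)\le K\alpha$. Write $\Lambda_k=\Lambda_k(v_k+3)$. On $E$ we have $v_k+3\notin J_k$, so (5) gives $\mathbb E[\Lambda_k\mathbf 1_E]\le K\alpha$.

The indicator $g_k=\mathbf 1\{t_k\le(\log K)/18\}$ is determined before trial $k$ starts. The variables $g_k(\Lambda_k-1)$ are thus martingale differences, with second moments at most $\mathbb E[g_ke^{9t_k}]\le\sqrt K$. Hence
$$
\mathbb E\Big|\frac1K\sum_kg_k(\Lambda_k-1)\Big|\le K^{-1/4}.
$$
It follows that
$$
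\frac1K\sum_k\mathbb Eg_k\le\mathbb P(E^c)+\frac1K\sum_k\mathbb E[\Lambda_k\mathbf 1_E]+K^{-1/4}\le2K\alpha+K^{-1/4}.
$$
Since $t_k\ge(1-g_k)(\log K)/18$, the result follows. ∎
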